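# Nonlinear Disentanglement with Biological Constraints: A Capacity for Randomly Mixed Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonnegativity and energy efficiency make linear neurons selective for single independent factors when those factors are mixed orthogonally. We ask how much of this survives when the mixing is linear but not orthogonal, and neurons may be arbitrary nonlinear functions of the data. The read-out remains linear and exact. For i.i.d. continuous factors, given two neurons per factor, any departure from orthogonality makes a mixed code strictly cheaper. For independent factors that rest at one end of their range more than half of the time, every optimal code is disentangled throughout a dimension-free neighbourhood of orthogonal mixing. Our main result concerns $k$ independent Bernoulli($p$) factors mixed by an $m\times k$ Gaussian matrix, with $p$ small and fixed and $k,m\to\infty$ proportionally. Disentanglement then has a capacity, located at

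$$k/m=p\,\big(2\log(1/p)-\log\log(1/p)+O(1)\big).$$

With high probability, every optimal code is disentangled below this load. Above it, a ReLU code with $2k$ neurons saves a constant fraction of the energy of any disentangled code.

## 1 Introduction

Why should a neuron represent just one variable? Whittington et al. (2023) gave an answer that applies to both brains and machines. Firing rates cannot be negative, and activity and weights are costly. They proved that these constraints force each neuron to select one of several independent, bounded factors.

Their theorem needs the representation to be linear in the factors, and the mixing matrix to have orthogonal columns of equal length. They support the second assumption by noting that tall random matrices nearly satisfy it. Their corrigendum shows that the first cannot simply be dropped: it exhibits an optimal nonlinear code that is entangled. Later work characterises disentanglement for linear encoders much more generally, and treats the nonlinear problem for a single variable (Dorrell et al., 2025; 2026). This leaves a basic question. Can the constraints force disentanglement when the encoder is unrestricted, and if so, how tall must a random mixing matrix be?

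Here we 1) prove that they do force it for sparse, one-signed, independent factors under nearly orthogonal mixing; 2) construct strictly cheaper mixed codes under any non-orthogonal mixing, for every i.i.d. factor distribution allowed in the original theorem; 3) show that under Gaussian mixing every fixed i.i.d. distribution of finite variance asymptotically needs more than $5.8$ observed dimensions per factor; and 4) prove matching upper and lower bounds on the capacity for sparse binary factors. The negative results use up to two neurons per factor.

Appendix A.2 discusses earlier work and the sources of our techniques.

## 2 Nonlinear disentanglement with biological constraints

Let $e\in\mathbb R^k$ have independent, nonconstant components of finite variance. We observe $x=De$, where $D\in\mathbb R^{m\times k}$ has rank $k$. A representation is any square-integrable function $z(e)\in\mathbb R^n$, and it is *optimal* if it solves

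$$\min_{z,W,b_x}\ \mathbb E|z|^2\quad\text{s.t.}\quad z\ge0,\quad x=Wz+b_x,\quad \|W\|_F^2=K. \tag{1}$$

It is *disentangled* if each neuron depends on at most one factor. We distinguish two outcomes:

- $D$ **disentangles** if, for every $n\ge k$, optimal representations exist and all are disentangled.
- $D$ **entangles** if some representation with at most $2k$ neurons has strictly less energy than every disentangled representation of any width.

Write $G$ for the matrix of cosines between the columns of $D$. For a nonnegative factor put

$$p=\mathbb P(e_j>0),\qquad q=1-p,\qquad \rho=(\mathbb Ee_j)^2/\mathbb Ee_j^2 .$$

Cauchy–Schwarz gives $\rho\le p$, with equality for Bernoulli factors. Call a factor *one-sided* if, after a shift and possibly a change of sign, it is nonnegative with $\rho\le q$. We always use these coordinates for one-sided factors. Every nonnegative factor with $p\le1/2$ is one-sided, and no continuous factor is. All proofs are in Appendix A.3.

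**Theorem 1.** Suppose each factor is nonnegative, with parameters $p_j<1/2$ and $\rho_j$. Put $\beta_j=\sqrt{\rho_j}\,\min\{1,(1-2p_j)/(2p_j)\}$. If

$$\|G-I\|_{\rm op}\le0.3\min_j\beta_j^2,$$

then $D$ disentangles. Moreover, every neuron of an optimal representation is a multiple of a single factor.

**Intuition.** Since factors are usually inactive, stimuli can be paired so that no factor is active in both members of a pair. A nonnegative neuron distinguishes a pair most cheaply by being silent for one member. A neuron that follows one factor always does this. A neuron that adds two factors sometimes fires for both members.

The next theorem shows how little room there is to extend this.

**Theorem 2.** Let the factors be i.i.d. Then $D$ entangles in each of these cases:

- (a) The factors are not one-sided and $G\ne I$.
- (b) They are one-sided and $G_{ij}>\rho$ for some $i\ne j$.
- (c) They are one-sided and $\lambda_{\max}(G)>2(1-\rho)$.

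**Intuition.** A factor that is not one-sided is best coded by an ON neuron and an OFF neuron. Such a pair can absorb a little of another factor at no first-order cost in activity. If the two mixing directions overlap, this gives a first-order saving in weights.

For i.i.d. factors with $p\le1/4$, part (b) shows that the radius $0.3\rho$ in Theorem 1 cannot be increased beyond $\rho$. Part (c) shows that no positive radius works for Bernoulli($1/2$) factors.

Now consider the factors of Whittington et al. (2023), which have mean zero and extreme values $\pm a$. If such a factor is one-sided, it lies in $[0,2a]$ with mean $a$ after shifting, so $\rho\ge1/2$. Parts (a) and (c) therefore show that **for every i.i.d. distribution in their class, every non-orthogonal $D$ entangles**.

## 3 Disentanglement under random mixing: a capacity

We now fix the distribution of the i.i.d. factors and give $D$ independent standard Gaussian entries. Let $k\to\infty$ with *load* $k/m\to\alpha\in(0,1)$. "With high probability" means with probability tending to one over $D$. Throughout, $g$ is a standard normal variable and $t_\pm=\max(\pm t,0)$.

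**A limit for all distributions.** Since $\lambda_{\max}(G)\to(1+\sqrt\alpha)^2$, Theorem 2 shows that $D$ entangles with high probability whenever $\alpha\ge3-2\sqrt2\approx1/5.83$. For sparse factors there is a much stronger obstruction.

**Theorem 3.** Suppose the factors are one-sided and, for some $\tau\in\mathbb R$,

$$\sqrt{\frac{\alpha}{1-\rho}}>\tau\sqrt\rho+\sqrt{q\,\mathbb E(g-\tau)_+^2}. \tag{2}$$

Then there is $\eta>0$, independent of $k$, such that with high probability a one-layer ReLU encoder with $2k$ neurons uses at most $1-\eta$ times the energy of the best disentangled representation.

Our main result is that, for sparse binary factors, no encoder of any complexity can break disentanglement appreciably earlier.

**Theorem 4.** There are absolute constants $p_0,C>0$ with the following property. Let the factors be Bernoulli($p$) with $0<p\le p_0$, and put $L=\log(1/p)$.

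- (a) If $0<\alpha<p(2L-\log L-C)$, then with high probability $D$ disentangles, and every neuron of an optimal representation is a multiple of a single factor.
- (b) If $p(2L-\log L+C)<\alpha<1$, then with high probability $D$ entangles, with the constant-fraction saving of Theorem 3.

**Intuition.** Each mixing direction receives approximately Gaussian cross-talk from the other factors. Letting a neuron follow some of this cross-talk saves read-out weight in proportion to $\sqrt\alpha$. To stay nonnegative, the neuron can raise its baseline by $\tau$ standard deviations and hand the remaining excursions to a rarely active OFF neuron. These are the two costs on the right of (2). For small $p$ their sum is least near $\tau^2=2L-\log L$. The work lies in part (a), which must exclude every other nonlinear strategy.

## 4 Discussion

**Linear codes miss the transition.** For Bernoulli factors with $p<1/2$, the best *linear* representations are disentangled whenever all off-diagonal cosines have magnitude below $p$ (Appendix A.3.6). This holds with high probability at every load $\alpha<1$. The capacity is therefore a consequence of allowing nonlinear neurons.

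**Sparser is not always better.** Positive capacity requires a factor to spend some of its time exactly at one end of its range. Yet the capacity tends to zero as binary factors become very sparse, because baseline activity becomes cheap to first order.

**Cell types.** The model favours pure selectivity for variables that are usually absent, such as the presence of an object, when their read-out directions overlap little. The construction in Theorem 3 suggests what may happen under greater overlap: the main cells become weakly mixed, and rarely active mixed cells appear with opposite read-out weights. We prove that this code is cheaper, not that it is optimal.

**Limitations.** We study global optima with exact reconstruction and do not charge for encoder weights. The matching bounds concern small fixed $p$, with the large-$k$ limit taken first. They locate the transition within an interval of width $O(p)$ and do not describe what happens inside it.

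## 5 Conclusion

With an unrestricted encoder and a linear read-out, nonnegativity and energy efficiency still force disentanglement of sparse, one-signed, independent factors near orthogonal mixing. Under Gaussian mixing, they can do so for about $2p\log(1/p)$ sparse binary factors per observed dimension. Given two neurons per factor, they can do no more.

## A Appendix

### A.1 Definitions

We write $|\cdot|$ for the Euclidean norm and $\|f\|=(\mathbb E|f|^2)^{1/2}$ for a random variable. The $j$th coordinate vector is $\mathbf 1_j$. Identities between random variables hold almost surely.

The columns of $D$ are $d_j$, and $\hat D$ has columns $\hat d_j=d_j/|d_j|$. Thus $G=\hat D^T\hat D$. Put $\Delta=G-I$. Neuron $z_a$ has read-out column $W_a$.

For nonnegative factors define

$$Z_j=e_j/\|e_j\|,\qquad \xi_j=\frac{Z_j-\sqrt{\rho_j}}{\sqrt{1-\rho_j}},\qquad \Lambda=\operatorname{diag}(|d_j|\,\|e_j\|).$$

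Then $x=\hat D\Lambda Z$, and the $\xi_j$ are independent with mean zero and variance one.

### A.2 Related work

#### A.2.1 Linear encoders

Dorrell et al. (2025) replace the independence assumption of Whittington et al. (2023) by a condition on the support and covariance of the factors. Dorrell et al. (2026) extend this to non-orthogonal mixing. Both results optimise over affine encoders. Theorem 2(b) and Appendix A.3.6 are elementary calculations of the same kind, included for comparison.

#### A.2.2 Nonlinear encoders

Dorrell et al. (2026) show that problems such as (1) become convex at large width. They also show that sparsity decides whether a single variable is coded by one neuron or by an ON/OFF pair. The one-factor calculation in Appendix A.3.1 is a version of that result. Dorrell (2026) gives local optimality conditions, and a one-variable threshold at one half, for an $\ell^1$ activity cost.

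The counterexample in the corrigendum of Whittington et al. (2023) has orthogonal mixing, and it ties with the disentangled ON/OFF code. Theorems 2 and 3 give strict improvements. We know of no earlier multi-factor guarantee or capacity result for (1) under non-orthogonal mixing.

#### A.2.3 Techniques

Rescaling neurons and certifying optimality by duality are standard in matrix factorisation (Bach et al., 2008). Our pairing of stimuli extends the comparison of $z(e)$ with $z(-e)$ in the corrigendum. Pairings with disjoint supports appear in the spectral theory of intersecting families (Friedgut, 2008).

We invert a Gaussian correlation function as in Krivine (1979), and correct moments with the complex products of Salem and Zygmund (1947). Separating large from diffuse coordinates is a standard concentration-compactness argument. The Gaussian integral in (2) is familiar from perceptron capacity (Gardner, 1988), although we use no result from that theory.

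### A.3 Details of derivations

#### A.3.1 The cost of a representation

Define $J=\sum_a|W_a|\,\|z_a\|$. Cauchy–Schwarz gives $\mathbb E|z|^2\ge J^2/K$, with equality exactly when $\|z_a\|$ is proportional to $|W_a|$. We can achieve equality by zeroing unused neurons and their weights, then rescaling each remaining neuron and inversely rescaling its weights. Hence it suffices to minimise $J$. In an optimal representation, every nonzero neuron has $W_a\ne0$.

For nonnegative factors, multiplying the read-out equation by $G^{-1}\hat D^T$ gives

$$\Lambda Z=\sum_au_az_a+\text{const},\qquad u_a=G^{-1}\hat D^TW_a,\qquad u_a^TGu_a\le|W_a|^2. \tag{3}$$

The inequality holds because $\hat DG^{-1}\hat D^T$ is an orthogonal projection.

**Lemma 1.** Put $N(y)=\|y_+\|+\|y_-\|$. The least disentangled cost is $\sum_j|d_j|\min_cN(e_j-c)$. For one-sided factors this equals $\operatorname{tr}\Lambda$. If $e_j$ is not one-sided, both parts of $e_j-c$ are nonzero at a minimising $c$.

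**Proof.** Group the neurons by their factor, assigning constant neurons arbitrarily. A sum of independent vectors is constant only if each is constant, so group $j$ reconstructs $d_je_j$ up to a constant. Projecting on $\hat d_j$ gives, for some $c$,

$$|d_j|(e_j-c)=\sum_a(W_a\cdot\hat d_j)_+z_a-\sum_a(W_a\cdot\hat d_j)_-z_a,$$

with sums over the group. The two sums dominate $|d_j|(e_j-c)_+$ and $|d_j|(e_j-c)_-$ respectively. By the triangle inequality, the group costs at least $|d_j|N(e_j-c)$. The neurons $(e_j-c)_\pm$ attain this.

The function $c\mapsto N(e_j-c)$ is convex and coercive. If one part vanishes at a minimiser, we may shift and reflect so that $c=0$ and $e_j\ge0$. For any nonnegative factor, the function decreases on $c<0$ and has right derivative $\sqrt q-\sqrt\rho$ at zero. Thus zero is a minimiser exactly when $\rho\le q$. ∎

#### A.3.2 Proof of disentanglement near orthogonal mixing (Theorem 1)

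**A pairing of stimuli.** We construct two copies $Z,Z'$ of the factors such that $\delta=Z-Z'$ satisfies $\mathbb E\delta\delta^T=2G$.

Put $M_{ij}=\exp(1)\Delta_{ij}/(\beta_i\beta_j)$. By hypothesis, $\|M\|_{\rm op}\le0.3\exp(1)<\sin1$. Define $C_{ij}=-\operatorname{arsinh}M_{ij}$. The operator norm is submultiplicative under entrywise products. The Taylor coefficients of $\operatorname{arsinh}$ have the same magnitudes as those of $\arcsin$. Therefore

$$\|C\|_{\rm op}\le\arcsin\|M\|_{\rm op}<1 .$$

So there are jointly Gaussian standard vectors $g,g'\in\mathbb R^k$ with cross-covariance $C$.

Let $\eta_j=\min(2p_j,1-2p_j)$. Given $g,g'$, draw independent bits $B_j,B_j'$ with success probabilities $2p_j+\eta_j\sin g_j$ and $2p_j+\eta_j\sin g_j'$. Independently draw fair bits $r_j$, and amplitudes $A_j$ with the law of $Z_j$ given $Z_j>0$. Set

$$Z_j=r_jB_jA_j,\qquad Z_j'=(1-r_j)B_j'A_j .$$

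Both vectors have the required product law. Since $Z_jZ_j'=0$, we have $\mathbb E\delta_j^2=2$. For $i\ne j$, use $\mathbb E[\sin g_i\sin g_j']=\exp(-1)\sinh C_{ij}$ and $\beta_j=\eta_j\mathbb EA_j/2$ to obtain

$$\tfrac12\mathbb E\delta_i\delta_j=-\beta_i\beta_j\exp(-1)\sinh C_{ij}=G_{ij}.$$

**The lower bound.** Write $z_a'=z_a(Z')$. Nonnegativity gives $\|z_a-z_a'\|\le\sqrt2\|z_a\|$, with equality exactly when $z_az_a'=0$. By (3),

$$2\operatorname{tr}\Lambda=\mathbb E\,\delta^T\Lambda\delta=\sum_a\mathbb E[(z_a-z_a')(u_a\cdot\delta)]\le2\sum_a\|z_a\|\sqrt{u_a^TGu_a}\le2J .$$

The representation $z=Z$ attains this bound.

**Equality.** Every nonzero neuron of an optimal representation must satisfy $z_az_a'=0$ and $z_a-z_a'=u\cdot\delta$ for some vector $u$. Hence $z_a=(u\cdot\delta)_+$.

Every bit pattern $(r,B,B')$ has positive probability and is independent of the amplitudes. Patterns with $Z'=0$ show that $z_a(Z)=(u\cdot Z)_+$. Patterns with $Z=0$ and $Z'$ supported on $\{j\}$ then give $u_j\ge0$. Finally, patterns with supports $\{i\}$ and $\{j\}$ give $u_iu_j=0$ for $i\ne j$. So $z_a$ is a multiple of one factor. ∎

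#### A.3.3 Proof that overlap makes mixed codes cheaper (Theorem 2)

In each case we perturb the best disentangled code of Lemma 1, absorbing constants into $b_x$.

(a) Suppose $d_1\cdot d_2\ne0$, and let $c$ minimise $N(e_1-c)$. Replace the first ON/OFF pair by $(e_1-c+te_2)_\pm$. Give the second pair the weights $\pm(d_2-td_1)$, so that reconstruction is unchanged.

Both parts of $y=e_1-c$ are nonzero, so $N$ has gradient $Y=y_+/\|y_+\|-y_-/\|y_-\|$ at $y$. Optimality of $c$ gives $\mathbb EY=0$, and independence gives $\mathbb E[Ye_2]=0$. Thus

$$J'(0)=-N(y)\,d_1\cdot d_2/|d_2|\ne0,$$

and one sign of $t$ lowers the cost.

(b) Suppose $G_{12}>\rho$. For $t>0$, replace neuron $Z_1$ by $Z_1+tZ_2$, and subtract $t\Lambda_{11}\hat d_1$ from the weights of $Z_2$. Then $J'(0)=\Lambda_{11}(\rho-G_{12})<0$.

(c) Let $v$ be a unit eigenvector of $G$ with eigenvalue $\lambda>2(1-\rho)$. Put $y=v\cdot(Z-\mathbb EZ)$. For $t>0$, add neurons $y_\pm$ with weights $\pm t\hat Dv$, and subtract $tv_j\hat Dv$ from the weights of each $Z_j$. Since $N(y)\le\sqrt{2(1-\rho)}$,

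$$J'(0)\le\sqrt{2\lambda(1-\rho)}-\lambda<0 .$$

Here $\rho\le\min(p,q)\le1/2$, so $\lambda>1$ and $k\ge2$. The code therefore has $k+2\le2k$ neurons. ∎

#### A.3.4 Proof of entanglement above capacity (Theorems 3 and 4(b))

**Properties of the random matrix.** Put $H=-\Delta/\sqrt\alpha$ and $\varepsilon=k^{-2/5}$. The matrix $H$ is symmetric with zero diagonal. With high probability,

$$\|H\|_{\rm op}\le3,\qquad \max_j|(H^2)_{jj}-1|=o(1),\qquad \max_{j\ne l}\big(|H_{jl}|+|(H^2)_{jl}|\big)\le\varepsilon. \tag{4}$$

Indeed, the extreme singular values of $D/\sqrt m$ tend to $1\pm\sqrt\alpha$ (Bai and Yin, 1993), and its column norms tend uniformly to one. So $\|H\|_{\rm op}\to2+\sqrt\alpha<3$.

The $\hat d_i$ are independent and uniform on the sphere, so $\max_{j\ne l}|G_{jl}|=O(\sqrt{\log k/k})$ with high probability. Given $\hat d_j,\hat d_l$, the products $G_{ji}G_{il}$ for $i\notin\{j,l\}$ are independent. They have mean $G_{jl}/m$ and subexponential norm $O(1/m)$. By Bernstein's inequality and a union bound, all their sums lie within $k^{-0.45}$ of their conditional means, including when $j=l$. This proves (4).

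**The construction.** Rescale $D$ so that $\|\Lambda-I\|_{\rm op}=o(1)$. The best disentangled cost is then $k(1+o(1))$. Put $h=H\xi$ and, for small fixed $t>0$,

$$y_j=Z_j-t(h_j-\tau).$$

With $t'=t/\sqrt{1-\rho}$, we have $y=(I-t'H)Z+\text{const}$, which is affine in $x$. The neurons $(y_j)_\pm$ reconstruct $x$ with weights $\pm W_j$, where $W=\hat D\Lambda(I-t'H)^{-1}$.

Since $(HG)_{jj}=-\sqrt\alpha\,(H^2)_{jj}$, uniformly in $j$,

$$|W_j|=1-t\sqrt{\alpha/(1-\rho)}+O(t^2)+o(1).$$

The variable $h_j$ is centred and independent of $Z_j$, so

$$\|(y_j)_+\|\le\|y_j\|=1+t\tau\sqrt\rho+O(t^2).$$

By (4) and the Lindeberg theorem, $h_j$ converges to $g$ in law and in second moment, uniformly in $j$. Hence

$$t^{-2}\|(y_j)_-\|^2\to\mathbb E(g-\tau-Z_1/t)_+^2,$$

with $g$ independent of $Z_1$. As $t\downarrow0$, this limit tends to $q\,\mathbb E(g-\tau)_+^2$. Altogether,

$$\limsup_k\frac Jk\le1+t\Big(\tau\sqrt\rho+\sqrt{q\,\mathbb E(g-\tau)_+^2}-\sqrt{\alpha/(1-\rho)}\Big)+o(t).$$

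Under (2), this is below one for small $t$. Theorem 3 follows.

For Theorem 4(b), take $\rho=p$ and $\tau=\sqrt{2L-\log L}$. Then

$$\mathbb E(g-\tau)_+^2\le\frac{2\exp(-\tau^2/2)}{\sqrt{2\pi}\,\tau^3}=O(p/L).$$

So the square of the right side of (2) is at most $p(2L-\log L+O(1))$. ∎

#### A.3.5 Proof of disentanglement below capacity (Theorem 4(a))

Now $e_j\in\{0,1\}$ and $Z_j=e_j/\sqrt p=\sqrt p+\sqrt q\,\xi_j$. Fix a sufficiently small $p$ and any deterministic sequence of matrices satisfying (4). It suffices to prove the claim for all large $k$ along every such sequence. In estimates as $k\to\infty$, constants may depend on $p$ and $\alpha$, but are uniform in the coordinate indices.

**Step 1: a certificate.** We will construct $V(e)\in\mathbb R^k$ with $\mathbb EV=0$, $(V_j)_+=Z_j$, and

$$F(w):=\mathbb E(w\cdot V)_+^2-w^TGw<0\quad\text{for every unit }w\notin\{\mathbf 1_1,\dots,\mathbf 1_k\}. \tag{5}$$

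Note that $F(\mathbf 1_j)=0$. Given such a $V$, equation (3) yields

$$\operatorname{tr}\Lambda=\mathbb E\,V^T\Lambda Z=\sum_a\mathbb E[z_a(u_a\cdot V)]\le\sum_a\|z_a\|\,\|(u_a\cdot V)_+\|\le J .$$

The code $z=Z$ attains this bound. For a nonzero neuron in an optimal code, equality forces $u_a$ to be a positive multiple of some $\mathbf 1_j$. It also forces $z_a$ to be proportional to $(V_j)_+=Z_j$. So (5) proves the theorem.

**Step 2: a scalar profile.** Define $\tau$ by $\mathbb P(g>\tau)=200p$. The Gaussian tail estimate gives $\tau^2=2L-\log L+O(1)$ as $p\to0$. For a large enough absolute constant $C$, our hypothesis therefore implies

$$\mu:=\sqrt{\alpha/(pq)}\le(1-1/L)\tau,\qquad \alpha\le2pL .$$

There is a real trigonometric polynomial $\phi(t)=\sum_\theta\hat\phi_\theta\exp(\mathrm i\theta t)$ such that

$$\frac1L\le\phi\le\frac1{100p},\qquad \mathbb E\phi(g)=1,\qquad \mathbb E\phi'(g)=\mu,\qquad |\mathbb E\phi''(g)|\le3L. \tag{6}$$

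To see this, start with $\phi_0(t)=\mathbb 1\{t>\tau\}/(200p)$. It satisfies $\mathbb E\phi_0(g)=1$, $\mathbb Eg\phi_0(g)>\tau$ and $\mathbb Eg^2\phi_0(g)\le\tau^2+2$. Extend it periodically from a long symmetric interval, take a Fejér mean of high order, and normalise. This gives a trigonometric polynomial $\phi_1$ with values in $[0,1/(100p)]$ and

$$\mathbb E\phi_1(g)=1,\qquad \mathbb Eg\phi_1(g)\ge\tau,\qquad \mathbb Eg^2\phi_1(g)\le\tau^2+3 .$$

Set $\phi=1-\lambda+\lambda\phi_1$, where $\lambda=\mu/\mathbb Eg\phi_1(g)\le1-1/L$. Gaussian integration by parts gives (6).

**Step 3: construction of $V$.** Because $\xi_i$ takes two values, for real $t$ we can write

$$\exp(\mathrm it\xi_i)=\chi(t)\,(1+\sigma(t)\xi_i),\qquad \chi(t)=\mathbb E\exp(\mathrm it\xi_i). \tag{7}$$

Here $1-2p\le|\chi|\le1$, $|\sigma(t)|\le|t|/(1-2p)$, and $\sigma(t)=\mathrm it+O(t^2)$.

Call a matrix $Q$ *negligible* if $Q_{ji}=\eta_jH_{ji}+O(H_{ji}^2)$ with $\max_j|\eta_j|\to0$. Its diagonal vanishes and its row norms tend uniformly to zero. Its operator norm is bounded, because $(H_{ji}^2)$ has bounded row and column sums.

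Put $h=H\xi$ and $B_{ji}=\mu H_{ji}-\mathbb E[\xi_i\phi(h_j)]$. By (7),

$$\mathbb E[\xi_i\phi(h_j)]=\sum_\theta\hat\phi_\theta\,\mathbb E[\exp(\mathrm i\theta h_j)]\,\sigma(\theta H_{ji}).$$

Since $\mathbb E\exp(\mathrm i\theta h_j)\to\exp(-\theta^2/2)$ and $\mathbb E\phi'(g)=\mu$, the matrix $B$ is negligible. Define

$$\psi_j=\phi(h_j)+1-\mathbb E\phi(h_j)+\frac1{4L}\operatorname{Im}\prod_i(1+4L\,\mathrm iB_{ji}\xi_i).$$

This function does not depend on $e_j$, and satisfies exactly $\mathbb E\psi_j=1$ and $\mathbb E\xi_i\psi_j=\mu H_{ji}$.

The product has modulus at most $\exp(8L^2\sum_iB_{ji}^2/p)=1+o(1)$, and it tends to one in $L^2$. Hence $\|\psi_j-\phi(h_j)\|\to0$, and $\psi_j\ge1/(2L)$ for large $k$. Set

$$\nu_j=\sqrt p\,\frac{1-e_j}{q}\,\psi_j,\qquad V_j=Z_j-\nu_j .$$

Then $\mathbb EV_j=0$, $(V_j)_+=Z_j$, and $\mathbb E\xi_iV_j=G_{ij}/\sqrt q$ for all $i,j$.

The products $\prod_{i\in I}\xi_i$ form an orthonormal basis for functions of $e$. Let $P_\ell$ project onto those with $|I|=\ell$. We have shown that

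$$V=G\xi/\sqrt q+R,\qquad R_j=-P_{\ge2}\nu_j. \tag{8}$$

**Step 4: the nonlinear remainder.**

**Lemma 2.** For small enough $p$ the following hold.

- (i) For large $k$, $\mathbb E(v\cdot R)^2\le0.02|v|^2$ for all $v\in\mathbb R^k$.
- (ii) Let $U_k$ be a vector of a fixed number of real linear forms in $\xi$, with bounded variances, that converges in law. Let $\Psi$ be continuous with at most linear growth. If $|v|\le1$ and $\max_j|v_j|\to0$, then $\mathbb E[\Psi(U_k)\,v\cdot R]\to0$.

**Proof.** Let $\mathsf s_\ell$ be the elementary symmetric polynomials. For a complex vector $y$ put $\omega(y)=|\sum_iy_i|+|y|$. If $\omega(y)\le A$, then for $r=2,3$,

$$\Big|\sum_{\ell\ge r}\mathsf s_\ell(y)\Big|=O_A\big(\omega(y)^r\big). \tag{9}$$

Indeed, $|\prod_i(1+\zeta y_i)|\le\exp(|\zeta|\omega+|\zeta|^2\omega^2/2)$. Apply Cauchy's coefficient bound on $|\zeta|=2A/\omega$ and sum the geometric series.

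Put $\kappa=\sqrt{p/q}$, so that $(1-e_j)/q=1-\kappa\xi_j$. By (7), $\nu_j/\sqrt p$ is a sum of a fixed number of terms

$$\gamma_j\Pi_j(S),\qquad \Pi_j(S)=\prod_i(1+S_{ji}\xi_i),\qquad S=-\kappa I+\mathrm i\theta H+Q,$$

with $Q$ negligible. The terms are:

- one for each frequency $\theta$, with $\gamma_j\to\hat\phi_\theta\exp(-\theta^2/2)$;
- the mean correction, with $\theta=0$, $Q=0$ and $\gamma_j\to0$;
- two from the imaginary part, with $\theta=0$, $Q=\pm4L\,\mathrm iB$ and $\gamma_j=\pm1/(8L\,\mathrm i)$.

*Degrees three and higher.* Take two such matrices $S,S'$ and indices $j\ne l$, and put $y_i=S_{ji}S'_{li}$. The entries $y_j,y_l$ are $O(\varepsilon)$. For $i\ne j$, we have $S_{ji}=c_jH_{ji}+O(\varepsilon|H_{ji}|)$ with $c_j$ bounded, and likewise for $S'$. So (4) gives $\omega(y)=O(\varepsilon)$. By (9),

$$\mathbb E[P_{\ge3}\Pi_j(S)\,P_{\ge3}\Pi_l(S')]=\sum_{\ell\ge3}\mathsf s_\ell(y)=O(\varepsilon^3)=o(1/k).$$

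Thus the off-diagonal part of the Gram matrix of the $P_{\ge3}\nu_j$ has operator norm $o(1)$. By (6), its diagonal entries are at most

$$\mathbb E\nu_j^2=(p/q)\,\mathbb E\psi_j^2\le1/(100q)+o(1).$$

*Degree two.* For $i<i'$, the coefficient of $\xi_i\xi_{i'}$ in $\sum_jv_j\gamma_j\Pi_j(S)$ is the $(i,i')$ entry of $S^T\operatorname{diag}(\gamma_jv_j)S$.

Write $M=\operatorname{diag}(v)$. Since $\|MQ\|_F=o(|v|)$ and $\|S\|_{\rm op}=O(1)$, we may drop $Q$ and replace $\gamma_j$ by its limit, at a Frobenius error $o(|v|)$. After summing the terms and restoring $\sqrt p$, the resulting matrix is

$$\sqrt p\,\big[\kappa^2M-\kappa\mu(HM+MH)+\mathbb E\phi''(g)\,HMH\big].$$

Only its off-diagonal entries matter, so

$$\|P_2(v\cdot\nu)\|\le\big(\sqrt p\,(6\kappa\mu+27L)+o(1)\big)|v| .$$

The constant $\sqrt p\,(6\kappa\mu+27L)$ tends to zero with $p$. Adding the squared bounds for the two ranges of degree proves (i).

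*Part (ii).* First consider $\exp(\mathrm ia\cdot\xi)$ with $|a|=O(1)$. By (7), it equals $\prod_i(1+t_i\xi_i)$ times a constant of modulus at most one, where $|t|=O(1)$. By (9) with $r=2$,

$$\sum_j\big|\mathbb E[\exp(\mathrm ia\cdot\xi)P_{\ge2}\Pi_j(S)]\big|=O\Big(|St|^2+\sum_{i,j}|t_iS_{ji}|^2\Big)=O(1).$$

Hence $\mathbb E[\exp(\mathrm ia\cdot\xi)\,v\cdot R]=O(\max_j|v_j|)$. This proves (ii) for trigonometric polynomials with arbitrary real frequencies.

These are dense in $L^2$ of the limiting law of $U_k$. The $U_k$ have bounded fourth moments, so the $L^2$ error of any fixed approximation converges to its value under that law. Part (i) and Cauchy–Schwarz complete the proof. ∎

**Step 5: an inequality for the Gaussian limit.** Let $g_j$ be independent standard normals, independent of $e$, and put

$$V_j^\infty=Z_j-\sqrt p\,(1-e_j)\phi(g_j)/q .$$

**Lemma 3.** For small enough $p$ and square-summable sequences $u,b,c$,

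$$\mathbb E\Big(\sum_j\big(u_jV_j^\infty+b_j\xi_j/\sqrt q+c_jg_j\big)\Big)_+^2\le|u|^2+2u\cdot b+\big(\sqrt L\,|b|+\sqrt{0.6}\,|c|\big)^2. \tag{10}$$

If $b=c=0$ and $|u|=1$, equality requires $u=\mathbf 1_j$ for some $j$.

**Proof.** We pair two copies $\omega,\omega'$ of a single coordinate $(e_j,g_j)$. Let $\tilde g$ be independent of $g$, with density $\phi$ relative to the standard Gaussian law.

- With probability $p$ each, the pair is $((1,g),(0,\tilde g))$ or its reverse.
- With probability $0.9$, it is $((0,g),(0,-g))$.
- The remaining mass has $\omega=\omega'=(0,t)$, with density $q-0.9-p\phi(t)\ge0$ relative to the Gaussian law.

The pair is exchangeable and has the correct marginals. Define

$$\mathcal E(f,\zeta)=\tfrac12\mathbb E\big[(f(\omega)-f(\omega'))(\zeta(\omega)-\zeta(\omega'))\big].$$

Then $\mathcal E(\zeta):=\mathcal E(\zeta,\zeta)=\mathcal E_1+\mathcal E_2$, where

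$$\mathcal E_1=p\,\mathbb E(\zeta(1,g)-\zeta(0,\tilde g))^2,\qquad \mathcal E_2=0.45\,\mathbb E(\zeta(0,g)-\zeta(0,-g))^2 .$$

Dropping the coordinate index, we have

$$\mathbb E[V^\infty\zeta]=\mathcal E(Z,\zeta),\quad \mathcal E(Z)=1,\quad |\mathbb E[\xi\zeta]|\le\sqrt{qL\,\mathcal E(\zeta)},\quad |\mathbb E[g\zeta]|\le\sqrt{0.6\,\mathcal E(\zeta)}. \tag{11}$$

The two identities follow by substitution. For the first inequality, put $d=\mathbb E\zeta(1,g)-\mathbb E\zeta(0,g)$. Then $\mathbb E[\xi\zeta]=\sqrt{pq}\,d$, while $\phi\ge1/L$ gives $\mathcal E_1\ge pd^2/L$. For the second, write

$$\mathbb E[g\zeta]=p\,\mathbb E\big[g(\zeta(1,g)-\zeta(0,\tilde g))\big]+\tfrac q2\mathbb E\big[g(\zeta(0,g)-\zeta(0,-g))\big].$$

Its square is at most $(p+q^2/1.8)\,\mathcal E(\zeta)\le0.6\,\mathcal E(\zeta)$.

Now pair all coordinates independently. Let $T=\sum_jf_j(\omega_j)$ be the sum in (10). Put $z=T_+$, $z'=z(\omega')$ and $z_j=\mathbb E[z\mid\omega_j]$. The conditional expectation of $z-z'$ given the $j$th pair is $z_j(\omega_j)-z_j(\omega_j')$. These projections are orthogonal, so nonnegativity gives

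$$\sum_j\mathcal E(z_j)\le\tfrac12\|z-z'\|^2\le\|z\|^2 .$$

Consequently,

$$\|z\|^2=2\mathbb E[zT]-\|z\|^2\le\sum_j\big(2\mathbb E[z_jf_j]-\mathcal E(z_j)\big).$$

Write $z_j=u_jZ_j+\zeta_j$. By (11), the $j$th term is

$$u_j^2+2u_jb_j+2\mathbb E[(b_j\xi_j/\sqrt q+c_jg_j)\zeta_j]-\mathcal E(\zeta_j)\le u_j^2+2u_jb_j+\big(\sqrt L|b_j|+\sqrt{0.6}|c_j|\big)^2 .$$

Summing and applying Minkowski's inequality proves (10).

Suppose $b=c=0$, $|u|=1$ and $\|z\|=1$. Then

$$1=\mathbb E[zT]=\tfrac12\mathbb E[(z-z')\,u\cdot(Z-Z')],$$

and both factors in the last expectation have norm at most $\sqrt2$. Hence $zz'=0$ and $z-z'=u\cdot(Z-Z')$.

Choose $i$ with $u_i\ne0$. On $\{z>0\}$, the sum $u\cdot(Z-Z')=z$ is determined by $\omega$. Given $\omega$, however, the $Z_j'$ are independent, and $Z_i'$ is nonconstant when $e_i=0$. Thus $z=0$ on $\{e_i=0\}$, and likewise $z'=0$ on $\{e_i'=0\}$.

The event $\{e_i=e_i'=0\}$ has positive probability and is independent of the other pairs. On it, $\sum_{j\ne i}u_j(Z_j-Z_j')=0$. So $u_j=0$ for $j\ne i$. Finally, $z=u_i/\sqrt p$ on $\{e_i=1\}$, which gives $u_i=1$. ∎

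**Step 6: violations must approach a coordinate vector.** Suppose (5) fails for infinitely many $k$. Choose corresponding unit vectors $w$, none of them a coordinate vector, with $F(w)\ge0$. We pass to subsequences freely.

Relabel so that $w_j^2+(\Delta w)_j^2$ is nonincreasing in $j$, and hence is $O(1/j)$. We may assume that $w_j\to u_j$ and $(\Delta w)_j\to b_j$ for each fixed $j$, with $u,b\in\ell^2$.

Call the first $s_k$ coordinates the *head*. Let $s_k\to\infty$ slowly enough that $s_k\varepsilon\to0$ and the heads of $w$ and $\Delta w$ converge to $u$ and $b$ in $\ell^2$. Write $w=w^\circ+v$, where $w^\circ$ is the head, and let $r=\lim|v|$.

Every entry of $\Delta w^\circ$ has magnitude at most $\sqrt{s_k}\,\varepsilon$. Since $Gv=v+\Delta w-\Delta w^\circ$, the head of $Gv$ converges to $b$. Let $y$ be the rest of $Gv$. Then

$$\max_j(|v_j|+|y_j|)\to0,\qquad |b|\le3\sqrt\alpha\,r,\qquad |y|\le(1+3\sqrt\alpha)|v|,$$

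and

$$w^TGw=|u|^2+2u\cdot b+v^TGv+o(1). \tag{12}$$

For fixed $s$, define

$$T_s=\sum_{j\le s}\Big[u_j\Big(Z_j-\sqrt p\,\frac{1-e_j}q\phi(h_j)\Big)+\frac{b_j\xi_j}{\sqrt q}\Big]+\frac{y\cdot\xi}{\sqrt q}.$$

By (8) and Lemma 2(i), $\|a\cdot V\|\le2|a|$ for all $a$. Therefore

$$\lim_{s\to\infty}\limsup_k\|w\cdot V-T_s-v\cdot R\|=0. \tag{13}$$

The variable $T_s$ is a fixed continuous function, of linear growth, of the forms $\xi_j,h_j$ ($j\le s$) and $y\cdot\xi$. By (4) and the multivariate Lindeberg theorem, along a subsequence,

$$\big((\xi_j,h_j)_{j\le s},\ y\cdot\xi/\sqrt q\big)\ \Rightarrow\ \Big((\xi_j,g_j)_{j\le s},\ \sum_{j\le s+1}c_jg_j\Big).$$

Here the $g_j$ are independent of each other and of the $\xi_j$, and $|c|\le(1+3\sqrt\alpha)r/\sqrt q$. Fourth moments are bounded, so $\mathbb E(T_s)_+^2$ converges to an expression of the form in (10).

Apply $(a+t)_+^2\le a_+^2+2a_+t+t^2$ with $a=T_s$ and $t=v\cdot R$. By Lemma 2, the cross term has expectation tending to zero, and the last term contributes at most $0.02r^2$. Lemma 3 and (13) now give

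$$\liminf_k\mathbb E(w\cdot V)_+^2\le|u|^2+2u\cdot b+\Big[\Big(3\sqrt{\alpha L}+\sqrt{0.6/q}\,(1+3\sqrt\alpha)\Big)^2+0.02\Big]r^2 .$$

Since $\alpha\le2pL$, for small $p$ the bracket is at most $0.72$, while $v^TGv\ge0.9|v|^2$. Comparison with (12) shows that $F(w)\ge0$ forces $r=0$.

It follows that $b=0$ and $w\to u$ in $\ell^2$. The same approximation gives $\mathbb E(\sum_ju_jV_j^\infty)_+^2\ge1$. By the equality case of Lemma 3, $u$ is a coordinate vector, say $\mathbf 1_1$.

**Step 7: there are no violations near a coordinate vector.** Rescale and write $w=\mathbf 1_1+tv$, where now $|v|=1$, $v_1=0$ and $0<t\to0$. Put $Y=v\cdot V$. Since $\mathbb E[Z_1Y]=(Gv)_1$ exactly,

$$F(w)=\mathbb E\big[(V_1+tY)_+^2-Z_1^2-2tZ_1Y\big]-t^2v^TGv .$$

On $\{e_1=1\}$ the integrand is at most $t^2Y^2$. On $\{e_1=0\}$ we have $Z_1=0$ and $V_1\le-c_0$, where $c_0=\sqrt p/(2L)$. Thus

$$F(w)/t^2\le\mathbb E[e_1Y^2]+\mathbb E(Y-c_0/t)_+^2-0.9 .$$

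Write $Y=U+v\cdot R$ with $U=(Gv)\cdot\xi/\sqrt q$. Lemma 2(i) gives

$$F(w)/t^2\le2\mathbb E[e_1U^2]+2\mathbb E(U-c_0/t)_+^2+0.08-0.9 .$$

The second term tends to zero, because $U$ has bounded fourth moment. For small $p$,

$$\mathbb E[e_1U^2]\le(Gv)_1^2+(p/q)|Gv|^2\le9\alpha+(p/q)(1+3\sqrt\alpha)^2\le0.1 .$$

Hence $F(w)<0$ for large $k$, a contradiction. This proves (5), and with it Theorem 4(a). ∎

#### A.3.6 Proof that linear codes miss the transition

Let the factors be Bernoulli($p$) with $p<1/2$, and suppose $|G_{ij}|<p$ for all $i\ne j$. A nonnegative neuron $z_a=v_a\cdot Z+\text{const}$ has variance $q|v_a|^2$ and mean at least $\sqrt p\sum_j|v_{aj}|$. Therefore

$$\|z_a\|^2\ge|v_a|^2+p\sum_{i\ne j}|v_{ai}v_{aj}|\ge v_a^TGv_a,$$

and the last inequality is strict if the neuron is mixed. Equation (3) gives $\Lambda=\sum_au_av_a^T$, so

$$\operatorname{tr}\Lambda=\operatorname{tr}(G\Lambda)=\sum_av_a^TGu_a\le J .$$

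The code $z=Z$ attains equality, and any mixed neuron with nonzero weights makes the inequality strict. ∎
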